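# Nonlinear Relative Karhunen–Loève Operators: the First-Order Noise Criterion Is Convex up to One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative Karhunen–Loève (K-L) operator is the best linear operator of rank at most $M$ for approximating a signal while suppressing a noise. We determine, to within one dimension, what is gained when linearity is dropped. The error caused by the noise is measured to first order, through the Jacobian. This leaves the linear problem unchanged.

Let $M\ge2$, let the noise correlation be arbitrary, and let the signal be a square-integrable vector in $\mathbb R^N$ with a bounded density. We prove that the least nonlinear error lies between the values at $M$ and at $M-1$ of an explicit convex problem. For $M\ge4$ the same holds for smooth encoder–decoder pairs with $M$ latent variables, and no density is needed. The gap of one dimension cannot be reduced uniformly in $N$. For a nondegenerate Gaussian signal in white noise, water-filling solves the convex problem. In that case we give one spectral condition under which the linear operator is optimal among all nonlinear ones, and another under which it is not.

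## 1 Introduction

The K-L subspace gives the best $M$-dimensional linear approximation of a stochastic signal, but it takes no account of noise. Yamashita and Ogawa [1] introduced the relative K-L operator to remedy this. Let $f$ be a signal and $n$ a noise in $\mathbb R^N$, with correlation operators $R=E[ff^*]$ and $Q=E[nn^*]$. Their operator minimizes

$$E|f-Bf|^2+E|Bn|^2 \tag{1}$$

among linear operators $B$ whose range has dimension $M$. It is closely related to reduced-rank regression [2].

For compression, however, the essential constraint is the dimension. Linearity is a restriction on the method, and polynomial transforms [3] and autoencoders [4] were proposed in order to lift it. We therefore ask for the best $M$-dimensional operator of any kind.

For the ordinary K-L criterion this question is empty, because a long curve passes close to almost every signal. The relative criterion is different, since a folded range amplifies small perturbations. A small noise $n$, independent of $f$, changes $B(f)$ by $\nabla B(f)n$ to first order. This leads to

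$$J[B]=E|f-B(f)|^2+E|\nabla B(f)Q^{1/2}|^2 , \tag{2}$$

which is eq.(1) when $B$ is linear.

Eq.(2) is the reconstruction form of the contractive autoencoder loss [5], [6]. Alain and Bengio [6] analyzed it without a constraint on the dimension. Under such a constraint, exact results for this and related losses are known for linear operators [1], [7] and for certain two-layer networks [8]. Scarvelis and Solomon [9] convexified a different Jacobian penalty, with the latent dimension left free. In the calculus of variations, Sobolev maps with low-rank gradient are known to be weakly dense when the exponent is small enough [10]–[12]. To our knowledge, none of these works determines the least value of eq.(2) for a given dimension.

We show that this nonconvex problem agrees with a convex one up to a single dimension, at every noise level and for coloured noise. The main step identifies the folding of a map with a sampling problem for the singular values of its Jacobian. The priority sampling of Duffield, Lund and Thorup [13] can be carried out by rank-one oscillations. Szegedy's theorem [14], that it wastes at most one sample, then becomes the loss of one dimension.

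Section 2 fixes the notation and Section 3 states the results. Section 4 proves the main theorem, and Section 5 proves the remaining results.

## 2 Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Schmidt norm of a matrix. An $M$-plane is an affine subspace of dimension $M$. Constants $C_N$ and $C_d$ depend only on their subscripts. Throughout, $M<N$ and $E|f|^2<\infty$.

For real $0<m\le N$, let

$$\Theta_m(A)=\inf\{\operatorname{tr}[AT^{-1}A^*]:\ 0<T\le I,\ \operatorname{tr}T\le m\}. \tag{3}$$

For integer $m$ this is the squared spectral $m$-support norm [15]. The trace in eq.(3) is jointly convex in $(A,T)$, so $\Theta_m$ is convex and continuous. The definition gives

$$|A|^2\le\Theta_m(A)\le \frac Nm|A|^2,\qquad \Theta_{M-1}\le\frac M{M-1}\Theta_M\quad(M\ge2). \tag{4}$$

Letting $T$ tend to the projection onto the range of $A^*$ gives

$$\Theta_M(A)=|A|^2\quad\text{if }\operatorname{rank}A\le M. \tag{5}$$

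Suppose that $A$ has more than $m$ positive singular values $s_i$. Define $\theta$ by $\sum_i\min(1,s_i/\theta)=m$. Then

$$\Theta_m(A)\ge\sum_i s_i\max(s_i,\theta). \tag{6}$$

Indeed, let $t_i$ be the diagonal entries of $T$ in the right singular basis. The trace is at least $\sum s_i^2/t_i\ge\sum(s_i^2/t_i+\theta^2t_i)-m\theta^2$. Each term is least on $(0,1]$ at $t_i=\min(1,s_i/\theta)$.

We use two classes of operators on $\mathbb R^N$.

- An operator is *admissible* if it is the sum of a Lipschitz map and a map in the Sobolev space $H^1$.
- An *$M$-autoencoder* is a composition $\psi\circ\varphi$, where $\varphi:\mathbb R^N\to\mathbb R^M$ and $\psi$ are smooth and Lipschitz. We use this term for any dimension of the output.

Multiplication by a cutoff $\zeta(x/j)$, with $j\to\infty$, shows that a smooth Lipschitz operator is a limit of $C_c^\infty$ maps in the norm

$$\big(E|B(f)|^2+E|\nabla B(f)|^2\big)^{1/2}. \tag{7}$$

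If $f$ has a bounded density, mollification extends this to every admissible operator.

Let $\mathcal E$ be the class of locally $H^1$ maps on $\mathbb R^N$ that are constant outside a ball. A sequence converges in $\mathcal E$ if its members are constant outside one ball and converge in $H^1$ on a larger ball. If $f$ has a bounded density, $J$ is continuous on $\mathcal E$. We often use the fact that two Sobolev maps have the same gradient almost everywhere on the set where they agree.

A *laminate* of a matrix $A$ is a random matrix $\hat A$ obtained from $A$ by finitely many splittings. A splitting replaces a value $\lambda A'+(1-\lambda)A''$, where $\operatorname{rank}(A'-A'')=1$, by $A'$ with probability $\lambda$ and by $A''$ otherwise.

## 3 Nonlinear relative K-L operator

**Definition 1.** An admissible operator has *degree at most $M$* if $\operatorname{rank}\nabla B\le M$ almost everywhere. For $f$ with a bounded density, $J_M$ is the infimum of eq.(2) over these operators. A minimizer is called a nonlinear relative K-L operator. For any $f$, $J_M^{\rm ae}$ is the infimum over $M$-autoencoders.

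Every $M$-autoencoder has degree at most $M$. So does every admissible operator whose range lies in finitely many $M$-planes.

The corresponding convex problem has no rank constraint:

$$F_m[u]=E|f-u(f)|^2+E\,\Theta_m(\nabla u(f)Q^{1/2}),\qquad K_m=\inf_{u\in C_c^\infty}F_m[u]. \tag{8}$$

The first term is strongly convex. Hence all minimizing sequences converge in mean square to one map $u_m$.

**Theorem 1.** *Let $2\le M<N$, and let $Q\ge0$ be arbitrary.*

*(i) If $f$ has a bounded density, then*

$$K_M\ \le\ J_M\ \le\ K_{M-1}\ \le\ \frac M{M-1}K_M . \tag{9}$$

*The upper bound holds already for operators whose range lies in finitely many $M$-planes.*

*(ii) If $M\ge4$, eq.(9) holds with $J^{\rm ae}_M$ in place of $J_M$, whether or not $f$ has a density.*

*(iii) Every operator $B$ that competes in (i) or (ii) satisfies*

$$E|B(f)-u_M(f)|^2\le J[B]-K_M. \tag{10}$$

Thus the convex problem describes the good operators as well as their error. An operator within $\varepsilon$ of the optimum differs from $u_M$ by at most $K_M/(M-1)+\varepsilon$ in mean square.

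Next let $R>0$ and $Q>0$, and put

$$S_T=(R^{-1}+Q^{-1/2}TQ^{-1/2})^{-1},\qquad V_m=\min_{0\le T\le I,\ \operatorname{tr}T\le m}\operatorname{tr}S_T. \tag{11}$$

A matrix of rank at most $M$ factors through $\Pi Q^{-1/2}$ for some orthogonal projection $\Pi$ of rank $M$. For fixed $\Pi$ the best such matrix is a Wiener filter, with error $\operatorname{tr}S_\Pi$. The linear problem of [1] is therefore eq.(11) with $T$ restricted to projections. For a Gaussian signal, nonlinearity replaces the projections by their convex hull, up to the one dimension in eq.(9).

**Theorem 2.** *Let $R>0$ and $Q>0$. Then $K_m\le V_m$ for every signal. If $f$ is zero-mean Gaussian, then $K_m=V_m$, and $u_m(x)=(I-S_TR^{-1})x$ for any minimizer $T$ in eq.(11).*

*If $Q=\alpha I$ and $R$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, then*

$$V_m=\sum_i\frac{\alpha\lambda_i}{\alpha+t_i\lambda_i},\qquad t_i=\min\Big(1,\ \alpha\Big(\frac1\theta-\frac1{\lambda_i}\Big)_+\Big), \tag{12}$$

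*where $\theta$ is chosen so that $\sum t_i=m$.*

The gain can be large. Take a Gaussian signal with $N=100$, $R=I$, $Q=0.01I$ and $M=21$. The linear relative K-L operator has error $79.2$. The least error of a $21$-autoencoder lies between $4.54$ and $4.77$.

**Corollary 1.** *Let $f$ be zero-mean Gaussian with $R>0$. Let $Q=\alpha I$ with $\alpha>0$, let $2\le M<N$, and put $b_i=\lambda_i/(\alpha+\lambda_i)$.*

*(a) If $\lambda_{M+1}\le\alpha b_M$, the linear relative K-L operator is the unique nonlinear relative K-L operator.*

*(b) If $\lambda_{M+1}>\frac k{k-1}\alpha b_{M-k+1}$ for some $2\le k\le M$, then $J_M$ is smaller than the linear optimum. So is $J_M^{\rm ae}$ if $M\ge4$. This applies whenever $\lambda_{M+1}\ge\frac M{M-1}\alpha$.*

When $M$ is large and $\lambda_M\gg\alpha$, both thresholds are close to $\alpha$. Linearity then ceases to be optimal as the first discarded eigenvalue rises through the noise level.

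Part (a) shows that the lower bound in eq.(9) is attained. The index $M-1$ in the upper bound cannot be improved either.

**Proposition 1.** *Let $f$ be standard Gaussian and $Q=\alpha I$. If $M\ge2$ and $m>M-1$, then $J_M>K_m$ for $N$ large and then $\alpha$ small. If $M=1$ and $N\ge2$, then $J_1/K_1\to\infty$ as $\alpha\to0$.*

The Gaussian gain persists when the noise is actually added to the signal.

**Corollary 2.** *Let $f$ be zero-mean Gaussian with $R>0$. Let $n$ be zero-mean and independent of $f$, with $Q>0$. For $4\le M<N$ and $\varepsilon>0$, there is an $M$-autoencoder $B$ for which both $J[B]$ and $E|f-B(f+n)|^2$ are at most $V_{M-1}+\varepsilon$.*

## 4 Proof of Theorem 1

We need five lemmas. Lemmas 1 and 2 lower the rank of a given map outside a set of small energy. Lemmas 3 and 4 remove that set. Lemma 5 factors the result through $\mathbb R^M$. In this section $M\ge2$.

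The cost of lowering the rank of a matrix $A$ is

$$\Gamma(A)=\lim_{\varepsilon\to0}\ \inf\Big\{E|\hat A|^2:\ \hat A\text{ a laminate of }A,\ \ E\big[|\hat A|^2\mathbf 1_{\operatorname{rank}\hat A>M}\big]\le\varepsilon\Big\}.$$

We recall priority sampling [13]. Let $k\ge2$, and let more than $k$ positive numbers $s_i$ be given. Put $q_i=s_i/\xi_i$, with $\xi_i$ independent and uniform on $(0,1)$. Let $S$ index the $k$ largest $q_i$, and let $\tau$ be the $(k+1)$st largest. Set $\hat s_i=\max(s_i,\tau)$ for $i\in S$, and $\hat s_i=0$ otherwise.

**Lemma 1.** *(a) Let $\operatorname{rank}A>M$ and $2\le k\le M$. Set aside any $M-k$ positive singular values of $A$, and apply priority sampling to the other positive ones. Then*

$$\Gamma(A)\le|A|^2+\sum_i(E\hat s_i^2-s_i^2)=|A|^2+E\sum_{i\notin S}q_i^2. \tag{13}$$

*(b) $\Gamma(A)\le\Theta_{M-1}(A)$ for every $A$.*

**Proof.** (a) Since $P(\tau>c)=O(c^{-k-1})$, we have $E\tau^2<\infty$.

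Start from $x=s$, and run through the levels $c=\delta,2\delta,\dots$ up to $1/\delta$. At each level visit the indices in turn. If more than $k$ coordinates are nonzero and $0<x_i<c$, set $x_i=c$ when $q_i>c$, and $x_i=0$ otherwise. All that is known about $q_i$ before this step is $q_i>x_i$. The first outcome therefore has conditional probability $x_i/c$.

Each step thus preserves the mean and changes one coordinate. Inserting $x$ in the singular value decomposition of $A$ gives a laminate. Moreover, $x_i$ and $x_ix_j$ for $i\ne j$ are martingales.

No step occurs after the first level that exceeds $\tau$, so $x_i\le\max(s_i,\tau+\delta)$. Almost surely, for small $\delta$, the final vector has support $S$ and $|x_i-\hat s_i|\le\delta$. Dominated convergence gives the inequality in eq.(13). It also gives the identities of [13],

$$E\hat s_i=s_i,\qquad E\hat s_i\hat s_j=s_is_j\quad(i\ne j). \tag{14}$$

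Now condition on the $q_j$ with $j\ne i$, and let $\tau_i$ be the $k$th largest of them. Both $\hat s_i^2-s_i^2$ and $q_i^2\mathbf 1_{i\notin S}$ have conditional mean $s_i(\tau_i-s_i)_+$. This proves the equality in eq.(13).

(b) If $\operatorname{rank}A\le M$, take $\hat A=A$. Otherwise take $\theta$ as in eq.(6), with $m=M-1$. Set aside the singular values that are at least $\theta$, and write their number as $M-k$. The remaining ones satisfy $s_i<\theta$ and $\sum s_i=(k-1)\theta$. There are more than $k$ of them, and $k\ge2$. By eqs.(6) and (13), it suffices to prove

$$W:=E\sum\hat s_i^2\le(k-1)\theta^2. \tag{15}$$

This is a case of Szegedy's theorem [14]. We give a short proof.

Put $h(y)=E\sum_{j\in S}(y-\hat s_j)_+^2$, $\eta=h(\theta)/\theta^2$ and $\kappa=\sum s_i^2$. Then $\kappa<(k-1)\theta^2$, and $h(y)/y^2$ is nondecreasing. For $i,j\in S$, the inequality $\hat s_i>\hat s_j$ forces $\hat s_i=s_i$. Hence

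$$E\sum_{i<j,\ i,j\in S}(\hat s_i-\hat s_j)^2\le\sum_ih(s_i)\le\eta\kappa .$$

By eq.(14), the left side equals $(k-1)W-(k-1)^2\theta^2+\kappa$. Also,

$$\eta\theta^2\le E\sum_{j\in S}(\theta-\hat s_j)^2=W-(k-2)\theta^2.$$

Together these give

$$(\eta-1)\theta^2\ \le\ W-(k-1)\theta^2\ \le\ (\eta-1)\frac{\kappa}{k-1}.$$

Since $\kappa/(k-1)<\theta^2$, we must have $\eta\le1$. Eq.(15) follows. □

The next lemma is the usual realization of laminates by oscillations (compare [16]).

**Lemma 2.** *Let $Q>0$, and let $f$ have a bounded density. Let $u$ be continuous, compactly supported and piecewise affine on finitely many simplices. For $\varepsilon>0$ there are a Lipschitz map $v$, vanishing outside these simplices, and a finite union $P$ of $M$-planes such that $|v-u|\le\varepsilon$ and*

$$E|\nabla v(f)Q^{1/2}|^2\le E\,\Gamma(\nabla u(f)Q^{1/2})+\varepsilon,\qquad \int_{\{v\notin P\}}|\nabla v|^2\le\varepsilon .$$

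**Proof.** On each simplex choose a laminate of $\nabla u\,Q^{1/2}$ that nearly attains $\Gamma$. Multiplying it on the right by $Q^{-1/2}$ gives a laminate of $\nabla u$.

Consider one splitting, with $A'-A''=ab^*$, on a bounded open set $U$ where the current map is affine. Let $h$ be the $1$-periodic sawtooth with slope $1-\lambda$ on a fraction $\lambda$ of the period and slope $-\lambda$ on the rest. Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, equal to $1$ on an open set $U'$. Add $\delta\chi(x)h(b^*x/\delta)a$ to the map.

Up to a null set, $U'$ splits into finitely many open sets on which the new map is affine, with gradient $A'$ or $A''$. As $\delta\to0$, the two phases occupy the fractions $\lambda$ and $1-\lambda$ of $U'$. This holds both for Lebesgue measure and for the law of $f$. The set $U\setminus U'$ can be made as small as we wish, and the gradient there is at most $\max(|A'|,|A''|)+1$ for small $\delta$.

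Perform the finitely many splittings in succession. Each final piece on which the rank is at most $M$ is mapped into an $M$-plane. Let $P$ be the union of these planes. The other pieces have arbitrarily small energy, by the definition of $\Gamma$. □

In the cube $[0,1]^D$, let $X^k_\ell$ be the set of points with at most $k$ coordinates outside $\ell^{-1}\mathbb Z$. Write $X^k=X^k_1$ for the union of the $k$-dimensional faces. The next lemma is a form of the Federer–Fleming projection with a random centre [17].

**Lemma 3.** *Let $2\le k\le d$, let $w\in\mathcal E$ take values in $X^d$, and let $\Omega\subset\mathbb R^N$ be measurable. For each integer $\ell\ge1$ there is $w^\sharp\in\mathcal E$, with values in $X^k_\ell$, such that*

$$\int_\Omega|\nabla w^\sharp|^2\le C_d\int_\Omega|\nabla w|^2 .$$

*Coordinates of $w$ that lie in $\ell^{-1}\mathbb Z$ are unchanged, and the others move by at most $1/\ell$. Where $w\in X^k_\ell$, we have $w^\sharp=w$. The map $w^\sharp$ is a function of $w$.*

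**Proof.** We may assume $D>k$. Choose $c_1,\dots,c_D$ independently and uniformly in $[1/4,3/4]$. Let $\rho_i:[0,1]\to[-1,1]$ be the piecewise linear map sending $0,c_i,1$ to $-1,0,1$.

In a grid cube with local coordinates $y_i\in[0,1]$, put $z_i=\rho_i(y_i)$. Let $t$ be the $(k+1)$st smallest $|z_i|$. For $0<\delta<1$, replace $z_i$ by $z_i/\max(t,\delta)$, truncated to $[-1,1]$, and apply $\rho_i^{-1}$. Coordinates with $|z_i|=1$ do not move. The definitions on adjacent cubes therefore agree and give a Lipschitz map $\pi_\delta$.

Each coordinate of $\pi_\delta(w)$ has gradient at most an absolute constant times $|\nabla w|/t(w)$. Almost everywhere, at most $d$ of these gradients are nonzero.

At a fixed point of $X^d$, at most $d$ coordinates have $|z_i|<1$, and $P(|z_i|\le s)\le3s$. Hence $P(t\le s)\le C_ds^3$ for $s<1$, and $Et^{-2}\le C_d$. By Fubini's theorem we can fix the $c_i$ so that $t(w)>0$ almost everywhere, $|\nabla w|/t(w)\in L^2$, and

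$$\int_\Omega|\nabla w|^2t(w)^{-2}\le C_d\int_\Omega|\nabla w|^2.$$

As $\delta\to0$, $\pi_\delta(w)$ converges almost everywhere and its gradient stays bounded in $L^2$. The limit is $w^\sharp$. It fixes the points of $X_\ell^k$ because $t=1$ there. □

**Lemma 4.** *Let $v:\mathbb R^N\to\mathbb R^N$ be Lipschitz with compact support, let $P$ be a finite union of $M$-planes, and let $\varepsilon>0$. There are $D$, a map $\Lambda\in C_c^\infty(\mathbb R^D;\mathbb R^N)$, and $w\in\mathcal E$ with values in $X^M$, such that $B=\Lambda\circ w$ satisfies*

$$|B-v|\le\varepsilon,\qquad\int|\nabla B-\nabla v|^2\le C_N\Big(\int_{\{v\notin P\}}|\nabla v|^2+\varepsilon\Big).$$

*The range of $B$ lies in finitely many $M$-planes, and $w$ is constant where $v=0$.*

**Proof.** Let $P_j$ be the planes. The image under $v$ of the measure $|\nabla v|^2dx$ is inner regular. So there are disjoint compact sets $\Delta_j\subset P_j$ such that $\Omega=\{v\notin\bigcup\Delta_j\}$ satisfies

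$$\int_\Omega|\nabla v|^2\le\int_{\{v\notin P\}}|\nabla v|^2+\varepsilon .$$

Take standard triangulations of mesh $h$ of $\mathbb R^N$ and of each $P_j$. Let $b_a$ be the hat function of a vertex $a$. Vertices of different triangulations count as different indices. Put $\chi_j=(1-\operatorname{dist}(\cdot,\Delta_j)/h)_+$. For small $h$ these functions have disjoint supports. Define

$$\beta_a(y)=\begin{cases}\big(1-\sum_j\chi_j(y)\big)\,b_a(y)&\text{for a vertex $a$ of }\mathbb R^N,\\ \chi_j(y)\,b_a(\operatorname{proj}_{P_j}y)&\text{for a vertex $a$ of }P_j.\end{cases}$$

This is a partition of unity by $C_N/h$-Lipschitz functions. At each $y$, at most $N+M+2$ of them are nonzero, and their vertices lie within $C_Nh$ of $y$. Only a finite number $D$ of them occur on the range of $v$.

The map $w_0=\beta(v)/\max_a\beta_a(v)$ takes values in $X^{N+M+1}$. It always has a coordinate equal to $1$, and $|\nabla w_0|\le C_N|\nabla v|/h$. Let $w=w_0^\sharp$ be given by Lemma 3, with $k=M$, $\ell=1$ and the set $\Omega$. Let

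$$\Lambda(z)=\sum_az_aa\Big/\sum_az_a$$

near $\{z\in[0,1]^D:\sum z_a\ge1\}$, and cut it off smoothly elsewhere.

The coordinates of $w_0$ that equal $0$ or $1$ are preserved, so $|B-v|\le C_Nh$. Moreover,

$$\nabla B=\sum_a(a-B)\nabla w_a\Big/\sum_aw_a.$$

Almost everywhere, only the indices with $w_a\ne0$ contribute. Thus $|\nabla B|\le C_Nh|\nabla w|$, and $\int_\Omega|\nabla B|^2\le C_N\int_\Omega|\nabla v|^2$.

Outside $\Omega$, the vector $\beta(v)$ consists of the barycentric coordinates of $v$ in one of the planes $P_j$. There $w_0\in X^M$, so $w=w_0$ and $B=v$. This proves both estimates for small $h$.

Finally, $w$ lies in faces of dimension at most $M$ on which some coordinate is identically $1$. The map $\Lambda$ sends each such face into the convex hull of at most $M+1$ points. □

**Lemma 5.** *Let $M\ge4$. Every $w\in\mathcal E$ with values in $X^M\subset[0,1]^D$ is a limit in $\mathcal E$ of $M$-autoencoders.*

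**Proof.** *Step 1: smoothness is free.* Let $\varphi\in\mathcal E$ take values in $\mathbb R^M$, and let $\psi$ be Lipschitz, with mollifications $\psi_\delta$. Then $\psi_\delta\circ\varphi\to\psi\circ\varphi$ uniformly, and weakly in $H^1$ on balls. By Mazur's lemma, convex combinations of the $\psi_\delta$ give strong convergence. With a smooth decoder fixed, we then mollify $\varphi$. It is therefore enough to approximate $w$ by such compositions $\psi\circ\varphi$.

*Step 2: separating the faces.* Let $\eta$ be small. Let $\sigma$ act on each coordinate by $y\mapsto(y-\eta)/(1-2\eta)$, truncated to $[0,1]$. Choose a Lipschitz function $\chi:[0,1]^D\to[0,1]$ with two properties:

- $\chi=0$ if the distance of some coordinate from $\{0,1\}$ lies in $[\eta,2\eta]$;
- $\chi=1$ if none of these distances lies in $(\eta/2,3\eta)$.

Apply Lemma 3 to $\sigma(w)$, with $k=2$, $d=M$, $\Omega=\{\chi(w)<1\}$ and $\ell\ge\max(2/\eta,\operatorname{Lip}\chi)$. Put

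$$w'=\chi(w)\,\sigma(w)+(1-\chi(w))\,\sigma(w)^\sharp .$$

Since $|\sigma(w)^\sharp-\sigma(w)|\le\sqrt M/\ell$, we have

$$\int|\nabla w'|^2\le(1-2\eta)^{-2}\int|\nabla w|^2+C_M\int_\Omega|\nabla w|^2.$$

As $\eta\to0$, the last integral tends to zero by dominated convergence, and $w'\to w$ uniformly. Weak convergence and the bound on the norms give $w'\to w$ in $\mathcal E$.

Let $I_\eta=[\eta/2,1-\eta/2]$. Where $\chi(w)>0$, the value $w'$ lies in $G=X^M\cap(\{0,1\}\cup I_\eta)^D$. Elsewhere it lies in the two-dimensional set $Z=X^M\cap X^2_\ell$. We may therefore assume that $w$ takes values in the compact set $Y=G\cup Z$.

*Step 3: the encoder.* For $0\le\varepsilon<1/2$, let $g_\varepsilon$ act on each coordinate by the piecewise linear map that fixes $0$ and $1$ and sends $I_\eta$ onto $[\frac12-\varepsilon,\frac12+\varepsilon]$. It preserves every open face, and it is bi-Lipschitz for $\varepsilon>0$. The set $g_\varepsilon(Z)$ lies in finitely many $2$-planes.

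For an open face $O$ of $X^M$, let $c_O$ be its centre, so that $g_0(G\cap O)=\{c_O\}$. Let $\operatorname{St}O$ be the union of the open faces of $X^M$ whose closure contains $O$. The set $g_0(Y\setminus\operatorname{St}O)$ is compact and avoids $c_O$.

The set $g_0(Y)-c_O$ lies in finitely many subspaces of dimension at most $3$. A generic linear map $L_0:\mathbb R^D\to\mathbb R^M$ is injective on all of them. By compactness, there are $\varepsilon>0$ and a ball of linear maps $L$ around $L_0$ such that, with $g=g_\varepsilon$,

$$Lg(G\cap O)\cap Lg(Y\setminus\operatorname{St}O)=\emptyset\quad\text{for every }O. \tag{16}$$

Choose $L$ uniformly at random in this ball. We examine the inequality

$$|Ly-Ly'|\ge c|y-y'|,\qquad y,y'\in g(Y), \tag{17}$$

where $c>0$ may depend on $L$.

Suppose first that $y\in g(G\cap O)$. If $y'\notin\operatorname{St}O$, eq.(16) gives eq.(17). If $y'\in\operatorname{St}O$, then $y-y'$ lies in an $M$-dimensional coordinate subspace, on which $L$ is almost surely injective.

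It remains to treat $y,y'\in g(Z)$, lying in $2$-planes $P$ and $P'$. The span of $P-P'$ has dimension at most $5$. If this dimension is at most $M$, then $L$ is almost surely injective on the span.

For $M\ge5$, eq.(17) therefore holds for all pairs. Take $\varphi=Lg(w)$, and let $\psi$ be a Lipschitz extension of the inverse of $Lg|_Y$. Then $w=\psi\circ\varphi$.

*Step 4: the case $M=4$.* Suppose that the span has dimension $5$. Then $(y,y')\mapsto y-y'$ identifies $P\times P'$ with an affine hyperplane of the span that avoids the origin. The kernel of $L$ in the span is a line with an absolutely continuous law. So almost surely exactly one pair in $P\times P'$ has $Ly=Ly'$, and this pair has a density on $P\times P'$. Call the finitely many points obtained in this way exceptional.

Let $\nu$ be the image of $|\nabla g(w)|^2dx$ under $g(w)$. Apply the Hardy–Littlewood maximal theorem to the orthogonal projection of $\nu$ on each $2$-plane. It shows that almost surely every exceptional point $y$ satisfies

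$$\sup_{r>0}r^{-2}\,\nu\{z:|z-y|<r\}<\infty .$$

Also, almost surely $g(w)\ne y$ almost everywhere. Fix such an $L$.

Let $\zeta_\delta$ be $0$ within distance $\delta^2$ of the exceptional points and $1$ beyond distance $\delta$. In between, let it be linear in the logarithm of the distance. Summing over dyadic shells gives

$$\int|\nabla(\zeta_\delta\circ g(w))|^2=O\big(1/\log(1/\delta)\big).$$

Hence $\zeta_\delta(g(w))\,w\to w$ in $\mathcal E$.

By compactness, eq.(17) holds with some $c=c(\delta)$ unless $\zeta_\delta(y)=\zeta_\delta(y')=0$. Thus $\psi(Ly)=\zeta_\delta(y)g^{-1}(y)$ is well defined and Lipschitz on $Lg(Y)$. Extend it to $\mathbb R^4$. Then $\zeta_\delta(g(w))\,w=\psi(Lg(w))$, and Step 1 applies. □

**Proof of Theorem 1.** Let $B$ compete in (i) or (ii). Eq.(5) gives $J[B]=F_M[B]$. Approximation in the norm (7) gives $F_M[B]\ge K_M$, which is the lower bound.

Let $u^j$ be a minimizing sequence for $F_M$. For $0<t<1$,

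$$K_M\le F_M[(1-t)u^j+tB]\le(1-t)F_M[u^j]+tJ[B]-t(1-t)E|B(f)-u^j(f)|^2 .$$

Letting $j\to\infty$ and then $t\to0$ proves (iii). The last inequality of eq.(9) follows from eq.(4).

For the upper bound, first let $f$ have a bounded density and let $Q>0$. Let $u$ be as in Lemma 2. For every $\varepsilon>0$, Lemmas 2 and 4 give an operator $B$, with range in finitely many $M$-planes, such that

$$J[B]\le E|f-u(f)|^2+E\,\Gamma(\nabla u(f)Q^{1/2})+\varepsilon. \tag{18}$$

If $M\ge4$, apply Lemma 5 to $w$ and absorb $\Lambda$ into the decoder. Then eq.(18) holds for an $M$-autoencoder as well.

By Lemma 1(b), the right side of eq.(18) is at most $F_{M-1}[u]+\varepsilon$. Every $C_c^\infty$ map is a uniform limit, together with its gradient, of piecewise affine interpolants. This gives the bound $K_{M-1}$.

If $Q$ is singular, replace it by $Q+\delta I$. This does not decrease $J$. For fixed $u\in C_c^\infty$, it changes $F_{M-1}[u]$ by $o(1)$ as $\delta\to0$. Part (i) follows.

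Finally let $M\ge4$, let $f$ be arbitrary, and fix $u\in C_c^\infty$. Let $\xi$ be independent of $f$ and uniform on the unit cube. The signal $f+\delta\xi$ has a bounded density, and its value of $F_{M-1}[u]$ tends to that of $f$ as $\delta\to0$. Take an $M$-autoencoder $B$ for this signal as above. For some value $\xi_0$ of $\xi$, the conditional error is at most the mean error. The $M$-autoencoder $x\mapsto B(x+\delta\xi_0)-\delta\xi_0$ has exactly this conditional error for the signal $f$. This proves (ii). □

## 5 Proofs of the remaining results

**Proof of Theorem 2.** For a matrix $A$,

$$F_m[A]=\operatorname{tr}[(I-A)R(I-A)^*]+\Theta_m(AQ^{1/2}).$$

Fix $T>0$ in eq.(3). Minimization over $A$ is then the Wiener problem with noise correlation $Q^{1/2}T^{-1}Q^{1/2}$. Its solution is $I-S_TR^{-1}$, and its value is $\operatorname{tr}S_T$. Both are continuous on $T\ge0$. Hence $\inf_AF_m[A]=V_m$, and $K_m\le V_m$.

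Let $f$ be Gaussian, let $u\in C_c^\infty$, and put $A=E\nabla u(f)$. Gaussian integration by parts gives $E[u(f)f^*]=AR$. Therefore

$$E|f-u(f)|^2=E|f-Af|^2+E|u(f)-Af|^2.$$

Jensen's inequality for $\Theta_m$ now gives $F_m[u]\ge F_m[A]$. So $K_m=V_m$. Approximating a minimizer $T$ by positive definite matrices gives the formula for $u_m$.

Let $Q=\alpha I$. The function $\operatorname{tr}S_T$ is convex, and it is invariant under sign changes of the eigenvectors of $R$. By averaging, $T$ may be taken diagonal. The Kuhn–Tucker conditions then give eq.(12). □

For the corollaries, fix a matrix $A$. Apply eq.(18) to fine interpolants of $\zeta(x/j)Ax$. Their gradients are uniformly bounded and equal $A$ on growing balls. Letting $j\to\infty$ gives

$$J_M\le\operatorname{tr}[(I-A)R(I-A)^*]+\Gamma(AQ^{1/2}). \tag{19}$$

The same bound holds for $J_M^{\rm ae}$ if $M\ge4$.

**Proof of Corollary 1.** In the eigenbasis of $R$, the linear relative K-L operator is $A_0=\operatorname{diag}(b_1,\dots,b_M,0,\dots,0)$.

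(a) In eq.(12) choose $\theta\in[\lambda_{M+1},\alpha b_M]$. Then $t_i=1$ for $i\le M$, and $t_i=0$ otherwise. Thus $K_M=J[A_0]$. By eq.(10), every minimizer equals $u_M=A_0$ almost everywhere.

(b) Let $A$ be $A_0$ with its $(M+1)$st diagonal entry raised to $\varepsilon$. The first term of eq.(19) falls by $(2\varepsilon-\varepsilon^2)\lambda_{M+1}$.

Apply Lemma 1(a) to the $k+1$ numbers $b_{M-k+1},\dots,b_M,\varepsilon$, and write $b=b_{M-k+1}$. Only the smallest $q_i$ is left out of $S$, so

$$\Gamma(A)-|A|^2\le E\min_iq_i^2\le\int_0^\infty2c\,\frac\varepsilon c\,\min(1,b/c)^k\,dc=\frac{2k}{k-1}\,b\,\varepsilon .$$

Since $\Gamma(\sqrt\alpha A)=\alpha\Gamma(A)$, the right side of eq.(19) is at most

$$J[A_0]-2\varepsilon\Big(\lambda_{M+1}-\frac k{k-1}\alpha b\Big)+O(\varepsilon^2).$$

This is less than $J[A_0]$ for small $\varepsilon$. The last assertion is the case $k=M$, since $b_1<1$. □

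**Proof of Corollary 2.** Choose a matrix $A$ with $F_{M-1}[A]<V_{M-1}+\varepsilon$. By eq.(4),

$$E|f-A(f+n)|^2=J[A]\le F_{M-1}[A].$$

The autoencoders behind eq.(19) differ from the truncations of $A$ by a small constant plus a function that is small in $L^2(dx)$. Since $f+n$ has a bounded density and a finite second moment, they converge to $A$ in mean square under its law. Eq.(19) and Lemma 1(b) bound their value of $J$. □

**Proof of Proposition 1.** We use the null Lagrangian that Lin applied to the map $x/|x|$ [18]. Let $\operatorname{rank}A\le M$. Compress $A$ to an $M$-dimensional subspace containing its range, and call the resulting entries $a_{ij}$. Then

$$(\operatorname{tr}A)^2-\operatorname{tr}A^2=\sum_{i\ne j}(a_{ii}a_{jj}-a_{ij}a_{ji})\le(M-1)|A|^2. \tag{20}$$

Suppose that operators $B$ of degree at most $M$ satisfy $J[B]\le c\alpha$ along a sequence $\alpha\to0$. On every ball they converge to the identity, strongly in $L^2$ and weakly in $H^1$. Let $p$ be the Gaussian density, and take $\zeta\in C_c^\infty$ with $0\le\zeta\le p$. Eq.(20) and integration by parts give

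$$(M-1)c\ge\int\zeta\big[(\operatorname{div}B)^2-\operatorname{tr}[(\nabla B)^2]\big]=-\int\nabla\zeta\cdot\big[B\operatorname{div}B-(\nabla B)B\big].$$

The right side tends to $N(N-1)\int\zeta$. Hence $(M-1)c\ge N(N-1)$.

For $M=1$ this is impossible, so $J_1/\alpha\to\infty$. For $M\ge2$ it gives $\liminf J_M/\alpha\ge N(N-1)/(M-1)$. On the other hand, $K_m\le F_m[I]\le\alpha N^2/m$. If $m>M-1$ and $N$ is large, then $N^2/m<N(N-1)/(M-1)$. Both assertions follow. □

## 6 Conclusion

With the noise measured to first order, the relative K-L criterion remains meaningful for nonlinear operators. For signals with a bounded density and $M\ge2$, one convex problem determines its least value to within one dimension. For $M\ge4$ the same is true for smooth autoencoders and every square-integrable signal. For nondegenerate Gaussian signals and nonsingular $Q$, this convex problem is the linear problem of [1] with projections replaced by their convex hull.

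We have not determined the exact value inside the one-dimensional gap, nor the autoencoder case $M\le3$. Like eq.(1), the criterion charges only the overall operator. Our encoders and decoders may separately have very large derivatives, so the upper bounds do not cover noise in the latent variables.
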